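# Eigenvalues Escape the Free Independence Principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang's *Free Independence Principle* (FIP) says that Gaussian weight matrices are asymptotically free from the diagonal matrices that a neural network computes from them. We ask what a diagonal can do when it may depend on the weights in any way at all. It does nothing new to the limiting singular values. We show that it can relocate almost all of the *eigenvalues*, even when its norm tends to zero, and we determine where they can go.

1. After adding a complex diagonal of norm $o(1)$, a complex Ginibre matrix can have any limiting eigenvalue law whose logarithmic potential lies below that of the circular law, and no other. In particular, $n-o(n)$ eigenvalues can be made exactly zero.
2. For the Jacobian of a multilayer perceptron with a complex last layer, complex gains $1+o(1)$ on one layer produce exactly those laws of $\log|\lambda|$ that lie below the free prediction in the convex order.

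Both follow from a *Placement Theorem* that prescribes almost all eigenvalues exactly. Its proof rests on a deterministic, quantitative openness theorem for the characteristic polynomial map.

## 1 Introduction

The Jacobian of a multilayer perceptron (MLP) is a product of weight matrices and diagonal matrices, and the diagonals are themselves computed from the weights. Yang [1] proved that this dependence disappears at large width: the weights are asymptotically free from every bounded diagonal produced by a Tensor Program. He read FIP as a statement about diagonals that depend on the weights in a "reasonable" way. We ask what an *unreasonable* diagonal can do.

### 1.1 Singular Values Versus Eigenvalues

For limiting singular values, it gains nothing. Normalized traces concentrate at speed $n^2$, while a net of bounded diagonals has only $e^{O(n)}$ points. So freeness holds for all bounded diagonals at once, as in [2].

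Free probability also predicts a law for the eigenvalues, the *Brown measure*. For a Ginibre matrix $W$ this is the circular law, and it survives any perturbation of norm $o(1)$ that is independent of $W$ [3]. But eigenvalues are not continuous functions of moments, so the net argument does not apply to them. We will see that its conclusion fails as well.

### 1.2 A Control Problem with $n$ Parameters

A diagonal offers one parameter per eigenvalue. Friedland [4, 5] showed that this suffices to prescribe the spectrum of a generic complex matrix, if the diagonal may be arbitrarily large. We require it to vanish in the limit.

Then there is an obstruction. The singular values of $z-W$ are asymptotically unchanged, and they bound the characteristic polynomial from above. Our results say that this is the only obstruction.

**Summary of Contributions.**

1. We prove the Placement Theorem (Section 2).
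2. We find all eigenvalue laws that vanishing diagonals can produce from a Ginibre matrix (Section 3).
3. We find all laws of the eigenvalue moduli that vanishing gain changes can produce from an MLP Jacobian (Section 4).
4. We prove two general tools, an openness theorem for characteristic polynomials and a theorem turning approximate placement into exact placement (Section 5).

The perturbing diagonal and one weight matrix are complex throughout. We make no claim about real perturbations.

## 2 Diagonal Perturbations and the Placement Theorem

**Notation.** For $X\in\mathbb C^{n\times n}$, let $p_X(z)=\det(z-X)$, let $\mu_X$ be its empirical eigenvalue law, and let $s_1(X)\ge\dots\ge s_n(X)$ be its singular values. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. A compactly supported measure $\nu$ has potential $U_\nu(z)=\int\log|z-w|\,d\nu(w)$.

**Setup 2.1.** Fix $L\ge2$ and let
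$$J=W^LD^{L-1}W^{L-1}\cdots W^2D^1 .$$
The $W^l$ are independent, with iid centered Gaussian entries of variance $1/n$. The entries are real for $l<L$ and circularly symmetric complex for $l=L$.

The $D^l$ are real diagonal matrices, and $W^L$ is independent of all the other factors jointly. Almost surely, the joint empirical law of the diagonals converges to that of a fixed random vector $(d_1,\dots,d_{L-1})$. Also, for a constant $C_0$, almost surely for large $n$,
$$\|D^l\|\le C_0,\qquad n^{-1}\operatorname{tr}|D^l|^{-1}\le C_0 .$$
In particular $d_l\ne0$ almost surely. A vector $\zeta\in\mathbb C^n$ acts on matrices in one of two ways.

- **Jacobian model:** $X[\zeta]=X(I+\operatorname{Diag}\zeta)$.
- **Additive model:** $X[\zeta]=X+\operatorname{Diag}\zeta$. Here we take $L=2$ and $D^1=I$, so $J$ is a complex Ginibre matrix.

**Example 2.2.** Take the MLP of [1], with $D^l=\operatorname{Diag}\phi'(h^l)$, and make its last layer complex. The empirical laws converge by the Master Theorem of [1]. The remaining bounds are immediate for leaky ReLU. They hold for $\tanh$ because $1/\phi'(x)\le e^{2|x|}$ and each $h^l$ is conditionally iid Gaussian with bounded variance. The numbers $1+\zeta_\alpha$ are gains on the neurons of the first layer.

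**Definition 2.3 (Free law).** For $0<s<1$, define $w_l(s)>0$ and $r(s)>0$ by
$$\mathbb E\frac{w_l|d_l|^2}{1+w_l|d_l|^2}=s,\qquad r(s)^2=\prod_{l=1}^{L-1}\frac{s}{w_l(s)}. \tag{1}$$
Since $s/w_l=\mathbb E[|d_l|^2/(1+w_l|d_l|^2)]$, the function $r$ decreases strictly and continuously from $r(0+)$ to $0$. The *free law* $\mu$ is the rotation-invariant probability measure with $\mu(|z|>r(s))=s$.

This is the Brown measure predicted by FIP. In the additive model it is the circular law.

To compare determinants with their free predictions, we regularize them:
$$\Phi_X(z)=\frac12\sum_i\log\big(s_i(z-X)^2+n^{-2}\big).$$
Then
$$|p_X|\le e^{\Phi_X},\qquad |\Phi_X(z)-\Phi_Y(z')|\le\tfrac{n^2}{2}\big(|z-z'|+\|X-Y\|\big). \tag{2}$$
Call $X$ *$(K,\kappa)$-regular* if $\|X\|\le K$ and, for every $z$, at most $n^{1-\kappa}$ singular values of $z-X$ are at most $n^{-1/2}$.

**Proposition 2.4 (FIP for arbitrary diagonals).** There are $K,\kappa>0$ such that, almost surely, the following hold for every sequence $\zeta=\zeta(n)$ with $\|\zeta\|_\infty\le1/2$.

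(a) For large $n$, the matrix $J[\zeta]$ is $(K,\kappa)$-regular and $\|J^{-1}\|\le n^K$.

(b) Suppose that along a subsequence the joint empirical law of the $D^l$ and $\zeta$ converges to that of $(d_1,\dots,d_{L-1},\xi)$. Form $x_\xi$ from the expression $J[\zeta]$ by substituting these variables for the diagonals, and free circular elements, free from them, for the weights. Let $\tau$ be the trace. Then, along the subsequence, $J[\zeta]\to x_\xi$ in $*$-moments, and locally uniformly in $z$,
$$n^{-1}\Phi_{J[\zeta]}(z)\to U^\xi(z):=\tau\log|z-x_\xi| .$$
The limit is finite and continuous, and $U^0=U_\mu$.

Our main result shows how much freedom remains for the eigenvalues.

**Theorem 2.5 (Placement Theorem).** Let $A=\{R_0\le|z|\le R_1\}$ with $R_0<R_1<r(0+)$. Take $R_0>0$ in the Jacobian model and $R_0=0$ in the additive model. For each $n$, let $\lambda_1,\dots,\lambda_k\in A$ be deterministic, with repetitions allowed. Suppose that $n^{-1}\sum_i\delta_{\lambda_i}\to\nu$ weakly and that
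$$U_\nu\le U_{\mu|_A}\ \text{ on }\mathbb C,\qquad U_\nu=U_{\mu|_A}\ \text{ off }A .$$
Then almost surely there are $\zeta(n)\in\mathbb C^n$ with $\|\zeta(n)\|_\infty\to0$ such that, for all large $n$,
$$q(z):=\prod_{i=1}^k(z-\lambda_i)\quad\text{divides}\quad p_{J[\zeta]}(z).$$

Here $k/n\to\mu(A)$, which can be as close to $1$ as we like. The proof is sketched in Section 5 and given in Appendices C–E.

## 3 The Circular Law Under Vanishing Diagonals

Call a limiting law *attainable* if, almost surely, it is produced by some sequence with $\|\zeta(n)\|_\infty\to0$.

**Theorem 3.1.** Let $W$ be a complex Ginibre matrix. A compactly supported probability measure $\nu$ is attainable as the limit of $\mu_{W+\operatorname{Diag}\zeta}$ if and only if, for all $z$,
$$U_\nu(z)\le U_\mu(z)=\begin{cases}(|z|^2-1)/2,&|z|\le1,\\ \log|z|,&|z|\ge1.\end{cases}$$
Moreover, almost surely, some sequence with $\|\zeta\|_\infty\to0$ makes $0$ an eigenvalue of algebraic multiplicity $n-o(n)$.

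**Example 3.2.** Choose disjoint discs inside the unit disc, and move the mass of each to its center. This lowers the potential, so the resulting law is attainable.

*Proof of Theorem 3.1.* Suppose $\nu$ is attained. By (2) and Proposition 2.4, the empirical potentials are at most $U_\mu+o(1)$. They converge to $U_\nu$ in $L^1_{\rm loc}$. So $U_\nu\le U_\mu$ almost everywhere, and hence everywhere by subharmonicity.

Conversely, suppose $U_\nu\le U_\mu$. On $|z|>1$, the function $U_\nu-\log|z|$ is subharmonic, nonpositive, and zero at infinity. By the maximum principle it vanishes, so $\nu$ lives on the closed unit disc.

For $R<1$, dilate by $R$ and multiply the mass by $R^2$. This takes $\mu$ to $\mu|_{\{|z|\le R\}}$, and it takes $\nu$ to a measure satisfying the hypothesis of Theorem 2.5. Apply that theorem and let $R\to1$ slowly with $n$. For the last claim, take every $\lambda_i=0$. ∎

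## 4 Jacobian Eigenvalues of a Randomly Initialized Network

Let $Z$ be the log-modulus of a point drawn from the free law. Recall that $Y\le_{\rm cx}Z$ means $\mathbb EY=\mathbb EZ$ and $\mathbb E\max(Y,u)\le\mathbb E\max(Z,u)$ for all real $u$.

**Theorem 4.1.** In the Jacobian model, the law of a real random variable $Y$ is attainable as the limiting empirical law of $\log|\lambda_i(J[\zeta])|$ if and only if $Y\le_{\rm cx}Z$.

**Example 4.2.** The constant $Y=\mathbb EZ$ is allowed. So at every fixed depth, gains $1+o(1)$ can give almost all eigenvalues asymptotically the same modulus, while the singular value law stays the one computed in [1].

For a single Ginibre matrix this modulus is $e^{-1/2}$. If $1<g<\sqrt e$, a fraction $1-g^{-2}$ of the eigenvalues of $gW$ lie outside the unit disc. Gains $1+o(1)$ reduce this fraction to $o(1)$.

*Proof of Theorem 4.1.* Let $Y_n$ have the empirical law in question. Averaging (2) over the circle $|z|=e^u$ gives
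$$\mathbb E\max(Y_n,u)\le U_\mu(e^u)+o(1)=\mathbb E\max(Z,u)+o(1).$$
By Proposition 2.4(a), $\Phi_{J[\zeta]}(0)-\log|\det J[\zeta]|=o(n)$. Hence $\mathbb EY_n\to U_\mu(0)=\mathbb EZ$. Subtracting, $\limsup\mathbb E(u-Y_n)_+\le\mathbb E(u-Z)_+$. So the $Y_n$ are uniformly integrable, and every limit is $\le_{\rm cx}Z$.

Conversely, if $Y\le_{\rm cx}Z$, Strassen's theorem [6] gives a coupling with $\mathbb E[Z\mid Y]=Y$. For an annulus $A$ as in Theorem 2.5, put
$$E=\{R_0\le e^Z\le R_1\},\qquad Y_A=\mathbb E[Z\mid Y,1_E].$$
Let $\nu$ be the rotation-invariant measure whose log-modulus has the law of $Y_A$ restricted to $E$. By conditional Jensen,
$$U_\nu(z)=\mathbb E[\max(Y_A,\log|z|);E]\le U_{\mu|_A}(z),$$
with equality off $A$. As $A$ exhausts the punctured disc of radius $r(0+)$, we have $\mathbb P(E)\to1$ and $Y_A\to Y$ in probability. Apply Theorem 2.5 and let $A$ grow slowly with $n$. ∎

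## 5 Proof Sketch of the Placement Theorem

### 5.1 Raising the Potential While Freezing the Remainder

We need to make $p_{J[\zeta]}\bmod q$ vanish. We begin by holding it *constant*. This imposes $k$ equations on $n$ complex unknowns, so the solution set reaches a point where a positive fraction of the $|\zeta_\alpha|$ equal any chosen small $\epsilon$.

Proposition 2.4 still applies at that point, and it shows that $\Phi$ has grown by order $n$ on $A$. The remainder has not changed. It is therefore exponentially small relative to the new natural scale $e^{\Phi}$.

### 5.2 Removing an Exponentially Small Remainder

Such a remainder can be removed by a tiny perturbation, though not yet a diagonal one.

**Theorem 5.1 (Openness).** Fix $K,\kappa,t,\beta>0$, and let $n$ be large in terms of these. Let $X$ be $(K,\kappa)$-regular, and let $g$ be a polynomial of degree less than $n$ with
$$|g(z)|\le e^{\Phi_X(z)-tn}\qquad(|z|\le K+3).$$
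Then $p_Y=p_X+g$ for some $Y$ with $\|Y-X\|_F\le n^{-\beta}$.

The derivative of $Y\mapsto p_Y$ may be singular at $X$, so Newton's method cannot start there. We first move to a nearby matrix with essentially the same spectrum and a well-conditioned derivative.

### 5.3 Turning a Near Miss into a Hit

**Theorem 5.2 (Near misses are hits).** In either model, for $\delta,\epsilon\in(0,1/6)$ there is $\beta>0$ with the following property. Let $q=q_n$ be deterministic and monic, of degree $k\le(1-\delta)n$, and let $\mathcal Z=\{X:q\mid p_X\}$. Almost surely, for all large $n$: if
$$\operatorname{dist}_F(J[\zeta],\mathcal Z)\le n^{-\beta}\quad\text{for some }\|\zeta\|_\infty\le\epsilon,$$
then $J[\zeta']\in\mathcal Z$ for some $\|\zeta'\|_\infty\le3\epsilon$.

Because $\mathcal Z$ is invariant under conjugation, it is almost never nearly tangent to the diagonal directions. The $\delta n$ spare dimensions make this rare enough to outweigh the degree $n^{O(n)}$ of $\mathcal Z$.

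## 6 Related Works

**Freeness in neural networks.** Pennington, Schoenholz and Ganguli [7] computed Jacobian singular values assuming freeness. Rigorous treatments include Yang [1], Pastur [8], and Collins and Hayase [9]. Jekel and Kunnawalkam Elayavalli [2, Lemma 2.10] proved freeness uniformly over families of small metric entropy, and the moment part of Proposition 2.4 is their net argument. These results do not determine non-Hermitian eigenvalues.

**Instability of non-normal spectra.** It is well known that $*$-moments do not determine limiting eigenvalues, the nilpotent shift being the standard example. Śniady [10] and Guionnet, Wood and Zeitouni [11] showed how small independent noise restores the Brown measure. We go in the opposite direction, starting from a Gaussian matrix and using only $n$ parameters. We know of no earlier result showing that a vanishing diagonal can change the circular law at all.

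**Inverse eigenvalue problems.** The closest existence results are Friedland's. Any spectrum can be obtained by adding a complex diagonal [4], or by multiplying by one if all principal minors are nonzero [5]. They do not make the perturbation small. Theorem 4.1 resembles Horn's converse [12] to Weyl's inequalities, with the Brown measure in place of the singular values and near-identity diagonals in place of unitary matrices.

**Borrowed techniques.** Lemma C.1 is a holomorphic version of the rounding argument of Beck and Fiala [13]. The commutator relation in Lemma D.2 is the one that defines Calogero–Moser space [14]. Lemma D.4 uses Hörmander's $\bar\partial$ method for corona problems [15].

## 7 Conclusion

Free independence governs the limiting singular values however a bounded diagonal depends on the weights. For eigenvalues it gives an upper bound on the potential, and vanishing diagonals use the room below that bound. We leave open the real case, the smallest possible $\|\zeta\|_\infty$, and the placement of the last $o(n)$ eigenvalues.

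## A Mathematical Tools

Below, $C$ and $c$ denote positive constants independent of $n$, and $\Delta$ denotes a Vandermonde determinant.

**Fact A.1 (Lelong, Wirtinger; see [16]).** Let $\mathcal X$ be an analytic subset of pure dimension $d$ of an open set $\Omega\subset\mathbb C^N$.

(i) Its volume in a ball of radius $\rho$, centered on $\mathcal X$ and contained in $\Omega$, is at least $\pi^d\rho^{2d}/d!$.

(ii) $\int_{\mathcal X}d\eta=0$ for every smooth form $\eta$ compactly supported in $\Omega$.

(iii) Its volume measure is the sum of the pullbacks of Lebesgue measure under the projections to coordinate $d$-planes.

**Fact A.2 (Ginibre [17]).** In Schur coordinates $Y=U(\operatorname{Diag}\lambda+T)U^*$, Lebesgue measure is a constant times $|\Delta(\lambda)|^2\,dU\,dT\,d\lambda$. A standard complex Gaussian $b\times b$ matrix has eigenvalue density $(\pi^b\prod_{j\le b}j!)^{-1}|\Delta|^2e^{-\sum|\lambda_i|^2}$.

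The map from roots to coefficients has real Jacobian $|\Delta|^2$, so the coefficients of the Gaussian characteristic polynomial have density at most $1$. Hence $Y\mapsto p_Y$ pushes Lebesgue measure on $\{\|Y\|\le K+1\}$ to a density at most $C^{b^2}$, with $C=C(K)$.

**Fact A.3 (Consequences of Jensen's formula).** Evaluate a nonzero polynomial $Q$ at independent uniform points of the unit circle.

(i) If $Q$ has degree at most one in each variable, then $\mathbb E\log|Q|\ge\log|c|$ for each coefficient $c$.

(ii) Replacing $Q$ by its top homogeneous part does not increase $\mathbb E\log|Q|$. If $Q$ has integer coefficients, then $\mathbb E\log|Q|\ge0$.

**Fact A.4 (Free probability).**

(i) [18] Let $x$ be R-diagonal, with trivial kernel and $|x|$ nonscalar. Its Brown measure, whose potential is $\tau\log|z-x|$, is rotation invariant. It gives mass $s$ to $\{|z|>S_{x^*x}(-s)^{-1/2}\}$, where $S$ is the S-transform.

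(ii) [18, 19] Let $c$ be circular and free from $y$. The symmetrized law of $|c+y|$ is the free convolution of that of $|y|$ with the semicircle law. Consequently, for $u>0$, the quantity $h=\tau[u/(|c+y|^2+u^2)]$ satisfies $h=\tau[v/(|y|^2+v^2)]$ with $v=u+h$.

## B Proof of Proposition 2.4

Write $J=W^LM$. Almost surely, for large $n$, we have $\|W^l\|\le3$ and $\|(W^l)^{-1}\|\le n^3$. The second bound follows from $\mathbb P(s_n(W^l)\le u/n)\le Cu$ [20]. This gives the norm bounds in (a), and also $\|M^{-1}\|\le n^K$.

**Small singular values.** Let $N(B,u)$ count the singular values of $B$ that are at most $u$. Let $G$ be a weight matrix and $B$ a deterministic matrix, with $B=0$ if $G$ is real.

Delete $j\ge2$ rows of $B-G$. The sum of the inverse squared singular values of what remains equals the sum of the inverse squared distances from each row to the span of the others [3]. Each of the latter has mean at most $n/(j-1)$. Interlacing, with $j=\lceil nu\rceil+1$, gives
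$$\mathbb EN(B-G,u)\le2nu+2 .$$
Let $f$ be $1$ on $[0,2u]$, zero beyond $3u$, and linear in between. Then $\sum_if(s_i(B-G))$ is $\sqrt n/u$-Lipschitz in Frobenius norm. For $u\ge n^{-1/5}$, Gaussian concentration gives
$$\mathbb P\big(N(B-G,2u)>9nu\big)\le e^{-cn^2u^4}\le e^{-cn^{6/5}} .$$
Condition on $M$. In the Jacobian model take $B=z(M[\zeta])^{-1}$, so that $z-J[\zeta]=(B-W^L)M[\zeta]$. In the additive model take $B=z-\operatorname{Diag}\zeta$. For $|z|\le K+3$, these families have $n^{-1}$-nets of size $n^{Cn}$. Take a union bound over the net and over dyadic $u$.

We also have $N(D^l,u)\le C_0nu$ and $N(BB',uu')\le N(B,u)+N(B',u')$. So almost surely, for large $n$ and all $z,\zeta$,
$$N(z-J[\zeta],u)\le Cnu^{c_0}\qquad(n^{-1}\le u\le1), \tag{3}$$
where $c_0=1/(5L)$. This proves (a) with $\kappa=c_0/3$.

**Moments.** The weights are asymptotically free from bounded deterministic diagonals [21, Section 5.4]. On $\{\|W^l\|\le3\}$, the normalized trace of a fixed word is $Cn^{-1/2}$-Lipschitz in the weights. A Lipschitz extension of it deviates by $\eta$ with probability at most $Ce^{-c\eta^2n^2}$. An $\eta$-net of all bounded diagonals has $e^{O(n)}$ points. A union bound gives the convergence of moments in (b).

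**Potentials.** For fixed $u>0$, it follows that $(2n)^{-1}\sum_i\log(s_i(z-J[\zeta])^2+u^2)$ converges locally uniformly to $\frac12\tau\log(|z-x_\xi|^2+u^2)$. By (3) at level $\sqrt u$, its $u$-derivative is at most $Cu^{c_0/2-1}$ for $n^{-1}\le u\le1$. So it differs from $n^{-1}\Phi_{J[\zeta]}$ by at most $Cu^{c_0/2}$. Let $u\to0$.

Finally, $x_0$ is R-diagonal, and the S-transform of $x_0^*x_0$ is the product of those of its factors, as in the Jacobian computation of [1]. At $-s$, a circular factor contributes $1/(1-s)$, and $d_l$ contributes $(1-s)w_l(s)/s$. Fact A.4(i) now gives (1), so $U^0=U_\mu$. In the Jacobian model, the same computation describes $U^\xi$, with $d_1$ replaced by $d_1(1+\xi)$. ∎

## C Proof of the Placement Theorem

Fix $\epsilon,\delta\in(0,1/6)$ with $k\le(1-2\delta)n$ for large $n$.

**Lemma C.1.** For large $n$, there is $\zeta$ with $\|\zeta\|_\infty\le\epsilon$ and $\|\zeta\|_2^2\ge\delta\epsilon^2n$ such that
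$$p_{J[\zeta]}\equiv p_J\pmod q,\qquad \sum_\alpha\zeta_\alpha^j\,|D^1_{\alpha\alpha}|^{2i}=0\quad(1\le j\le n^{1/3},\ 0\le i\le n^{1/3}).$$

*Proof.* These are fewer than $(1-\delta)n$ polynomial equations, and $\zeta=0$ solves them. Maximize $\|\zeta\|_2^2$ over the solutions in the closed polydisc.

Suppose fewer than $\delta n$ coordinates of the maximizer have modulus $\epsilon$, and freeze those. The other coordinates still range over an analytic set of positive dimension at the maximizer. The strictly plurisubharmonic function $\|\zeta\|_2^2$ has no local maximum on such a set, a contradiction. ∎

**Lemma C.2.** Suppose $|\xi|\le1/2$, $\mathbb E|\xi|^2>0$, and $\mathbb E[\xi^j|d_1|^{2i}]=0$ for all $j\ge1$ and $i\ge0$. Then $U^\xi\ge U_\mu$ everywhere, with strict inequality on $A$.

*Proof.* Expanding in a power series gives $\mathbb E\log|1+\theta\xi|=0$ whenever $\theta$ is a continuous function of $|d_1|$ with $|\theta|\le1$.

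*Additive model.* We use the identity (compare [22])
$$\tau\log(|z-x_\xi|^2+u^2)=\max_{v>0}\big[\mathbb E\log(|\xi-z|^2+v^2)-(v-u)^2\big].$$
To verify it, note that the bracket is concave in $v^2$ and, by Fact A.4(ii), is critical at $v=u+h$. Both sides then have $u$-derivative $2h$, and their difference vanishes as $u\to\infty$.

Letting $u\to0$ gives $2U^\xi(z)\ge\mathbb E\log(|\xi-z|^2+w)-w$ for all $w\ge0$. For $|z|\ge1$, take $w=0$. For $|z|<1$, take $w=1-|z|^2$, so that
$$|\xi-z|^2+w=|1-\bar z\xi|^2+w|\xi|^2 .$$
This gives $2U^\xi(z)>-w=2U_\mu(z)$.

*Jacobian model.* Let $r_\xi$ be given by (1), with $d_1(1+\xi)$ in place of $d_1$. For $z\ne0$,
$$U^\xi(z)=\max_{0\le s\le1}\Big[\int_0^s\log r_\xi+(1-s)\log|z|\Big].$$
When $\xi=0$ and $z\in A$, the maximizing $s$ lies in $(0,1)$. So it suffices to prove $\int_0^s\log r_\xi>\int_0^s\log r$ for $0<s<1$.

Only the factor $w_1$ changes. Differentiating in $s$ shows that
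$$-\int_0^s\log w_1=\min_{w>0}\big[\mathbb E\log(1+w|d_1|^2)-s\log w\big].$$
With $\theta=w|d_1|^2/(1+w|d_1|^2)\in(0,1)$, we have
$$\frac{1+w|d_1(1+\xi)|^2}{1+w|d_1|^2}=|1+\theta\xi|^2+\theta(1-\theta)|\xi|^2 .$$
So the bracket strictly increases for every $w$. Its minimum is attained, so the minimum strictly increases too. ∎

Next put
$$\gamma=\mu(|z|<R_0),\qquad c_1=\int_{|w|>R_1}\log|w|\,d\mu,\qquad V(z)=U_{\mu|_A}(z)+\gamma\log|z|+c_1 .$$
Since $U_\mu(z)=\int\log\max(|z|,|w|)\,d\mu(w)$, we have $V=U_\mu$ on $A$ and $V<U_\mu$ off $A$.

**Lemma C.3.** Almost surely, there are polynomials $g\equiv p_J\pmod q$ of degree less than $n$ with $|g|\le e^{nV+o(n)}$ uniformly on compact sets.

*Proof.* Let $\tilde q=z^{\lceil\gamma n\rceil}q$, which has degree less than $n$ for large $n$. Let $A'$ be a slightly larger concentric annulus avoiding $0$, or a slightly larger disc in the additive model. Define
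$$g(z)=\frac1{2\pi i}\oint_{\partial A'}\frac{p_J(w)}{\tilde q(w)}\,\frac{\tilde q(w)-\tilde q(z)}{w-z}\,dw .$$
This polynomial does not depend on $A'$. For $z\notin\partial A'$,
$$g(z)=p_J(z)1_{A'}(z)-\frac{\tilde q(z)}{2\pi i}\oint_{\partial A'}\frac{p_J(w)\,dw}{\tilde q(w)(w-z)},$$
so $g\equiv p_J\pmod q$.

By hypothesis, $n^{-1}\log|\tilde q|\to V-c_1$ uniformly on $\partial A'$. Also $n^{-1}\log|\tilde q|\le V-c_1+o(1)$ uniformly on compact sets, because the logarithmic kernel is upper semicontinuous and $U_{\mu|_A}\ge U_\nu$ is continuous. Finally, $|p_J|\le e^{nU_\mu+o(n)}$. So, away from $\partial A'$,
$$n^{-1}\log|g|\le V+\sup_{A'}(U_\mu-V)+o(1).$$
Use two choices of $A'$ with disjoint boundaries to cover every $z$, and shrink both to $A$. ∎

*Proof of Theorem 2.5.* Take $\beta$ from Theorem 5.2 and $\zeta(n)$ from Lemma C.1. We claim that $\operatorname{dist}_F(J[\zeta],\mathcal Z)\le n^{-\beta}$ for all large $n$.

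If not, pass to a subsequence on which this fails and the joint empirical laws converge. The limit $\xi$ satisfies the hypothesis of Lemma C.2. So the lower semicontinuous function $U^\xi-V$ is positive everywhere, and it is at least some $2t>0$ on $|z|\le K+3$.

By Proposition 2.4 and Lemma C.3, eventually $|g|\le e^{\Phi_{J[\zeta]}-tn}$ on that disc. Theorem 5.1 then gives $Y$ within $n^{-\beta}$ of $J[\zeta]$ with $p_Y=p_{J[\zeta]}-g\equiv0\pmod q$. This contradiction proves the claim.

Theorem 5.2 now gives an exact solution with $\|\zeta'\|_\infty\le3\epsilon$, almost surely for all large $n$. Let $\epsilon\to0$ slowly along a countable sequence. ∎

## D Proof of the Openness Theorem

We may assume $\kappa\le1$, $t\le1/2$ and $\beta\ge5$. Constants and $o(n)$ terms here depend only on $K,\kappa,t,\beta$. Write
$$\Phi=\Phi_X,\qquad\rho=n^{-\beta}/5,\qquad m=\lceil n^{1-\kappa}\rceil,\qquad\mathcal E=n^{2-\kappa/2}\log n .$$

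### D.1 Preliminaries

Let $\mathcal H$ be the space of polynomials of degree less than $n$, with norm $\|f\|^2=\int_{|z|\le K+3}|f|^2e^{-2\Phi}$. The sub-mean inequality on discs of radius $n^{-2}$, with (2), gives
$$|f(z)|\le n^2e^{\Phi(z)}\|f\|\qquad(|z|\le K+2). \tag{4}$$
The holomorphic map $P(Y)=p_Y-p_X\in\mathcal H$ is bounded by $C$ on $\|Y-X\|_F\le n^{-2}$. So, for $\|Y-X\|_F\le n^{-\beta}$, Cauchy's estimates give
$$\|dP_Y\|\le Cn^2,\qquad\|d^2P_Y\|\le Cn^4. \tag{5}$$
For such $Y$ and $|z|\le K+3$, regularity and (2) give
$$e^{\Phi(z)-Cj}\le\prod_{i\le n-j}s_i(z-Y)\le2n^je^{\Phi(z)}, \tag{6}$$
where the lower bound requires $j\ge m$.

Let $a_Y(z)$ be the adjugate of $z-Y$. Then $dP_Y(E)=-\operatorname{tr}(E\,a_Y)$. Let $\operatorname{Jac}(Y)$ be the product of the $n$ singular values of $dP_Y$.

By moving the diagonal of a Schur form, choose $X_0$ with $\|X_0-X\|_F\le e^{-n}$ whose eigenvalues are $e^{-2n}$-separated. Its conjugacy class $\mathcal O=\{Y:p_Y=p_{X_0}\}$ is a closed complex manifold of dimension $n^2-n$, and $dP$ is onto along it.

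### D.2 Finding a Point with Large Jacobian

**Lemma D.1.** Let $\mathcal B$ be the open Frobenius ball of radius $\rho$ about $X_0$. Some $X_1\in\mathcal O\cap\mathcal B$ has $\log\operatorname{Jac}(X_1)\ge-C\mathcal E$.

*Proof.* We will show that, for Borel sets $S\subset\mathcal H$,
$$\operatorname{Leb}\{Y\in\mathcal B:P(Y)\in S\}\le e^{C\mathcal E}\operatorname{Leb}(\mathcal B)\operatorname{Leb}_{\mathcal H}(S). \tag{7}$$
Shrinking $S$ to $P(X_0)$, the coarea formula then gives
$$\int_{\mathcal O\cap\mathcal B}\operatorname{Jac}^{-2}\,d\mathrm{vol}\le e^{C\mathcal E}\operatorname{Leb}(\mathcal B).$$
By Fact A.1(i), $\operatorname{vol}(\mathcal O\cap\mathcal B)\ge\operatorname{Leb}(\mathcal B)$, and the lemma follows.

Write Lebesgue measure on coefficients as $\mathcal V\cdot\operatorname{Leb}_{\mathcal H}$. For an orthonormal basis $(f_i)$ of $\mathcal H$ and nodes $|z_j|\le K+2$, Hadamard's inequality and (4) give
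$$\mathcal V\,|\Delta(z)|^2=|\det f_i(z_j)|^2\le n^{4n}e^{2\sum_j\Phi(z_j)}. \tag{8}$$

**Block coordinates.** Split $n$ into $\ell=\lceil n^{\kappa/2}\rceil$ blocks of sizes $b_i\le2n/\ell$. Write $Y=U(T+\bigoplus_iY_i)U^*$, with $U$ unitary and $T$ strictly block upper triangular. Applying Fact A.2 to $Y$ and to each $Y_i$ gives
$$dY=\mathcal R\;d\Pi(U,T)\prod_idY_i,\qquad\mathcal R=\prod_{i<j}|\operatorname{Res}(p_{Y_i},p_{Y_j})|^2,$$
where $\Pi$ is a multiple of Haar measure times Lebesgue measure. Let $\mathcal A$ be the set of pairs $(U,T)$ that occur for some $Y\in\mathcal B$.

The multiplication map $(p_{Y_i})_i\mapsto p_Y$ has real Jacobian $\mathcal R$ and is at most $n!$-to-one. So, by Fact A.2, the left side of (7) is at most
$$e^{C\mathcal E}\,\Pi(\mathcal A)\,\mathcal V\operatorname{Leb}_{\mathcal H}(S).$$
It remains to prove that $\Pi(\mathcal A)\mathcal V\le e^{C\mathcal E}\operatorname{Leb}(\mathcal B)$.

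**Perturbing the diagonal blocks.** Fix $(U,T)\in\mathcal A$ and blocks $Y_i$ that witness this. Let $\rho'=\rho n^{-4}$ and $Y_i'=Y_i+\rho'G_i$, where all entries of the $G_i$ are independent and uniform on the unit circle. Put $\psi_i(z)=\mathbb E\log|p_{Y_i'}(z)|$. We claim that
$$\sum_i\psi_i(z)\ge\Phi(z)-Cm\ell\log n\qquad(|z|\le K+2). \tag{9}$$

By (6), some minor of order $n-m$ of $z-T-\bigoplus Y_i$ has modulus at least $e^{\Phi(z)-Cm\log n}$. Consider a nonzero term in its expansion and a cut between consecutive blocks. Every column before the cut is matched to a row before the cut, so at most $m$ entries cross it. The term therefore uses at most $m\ell$ entries outside the diagonal blocks.

Group the terms by these entries. There are at most $n^{Cm\ell}$ groups. Each sums to at most $C^{m\ell}$ times a product of minors of the $z-Y_i$, which omit at most $m+m\ell$ rows in total. By Fact A.3(i), a minor of $z-Y_i$ omitting $j$ rows has modulus at most $e^{\psi_i(z)}(\rho')^{-j}$. This proves (9).

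Now evaluate $\mathcal R$ at $(Y_i')$:
$$\log\mathcal R=\sum_i\ \sum_{\lambda\in\operatorname{spec}Y_i'}\ \sum_{j\ne i}\log|p_{Y_j'}(\lambda)| .$$
Independence of the blocks, (9), and $\psi_i\le Cb_i$ give
$$\mathbb E\log\mathcal R\ge\mathbb E\sum_\lambda\Phi(\lambda)-C\mathcal E,$$
where $\lambda$ runs over all $n$ eigenvalues. Their squared Vandermonde determinant has modulus $\mathcal R\prod_i|\operatorname{Disc}p_{Y_i'}|$. By Fact A.3(ii), $\mathbb E\log|\operatorname{Disc}p_{Y_i'}|\ge b_i^2\log\rho'$. Using these eigenvalues as the nodes in (8), we obtain
$$\log\mathcal V\le2\,\mathbb E\sum_\lambda\Phi(\lambda)-\mathbb E\log\mathcal R+C\mathcal E\le\mathbb E\log\mathcal R+C\mathcal E .$$

So some outcome has $\mathcal R\ge\mathcal Ve^{-C\mathcal E}$. Since $\mathcal R$ is the squared modulus of a polynomial, its integral over the polydisc of radius $\rho'$ about that outcome is also at least $\mathcal Ve^{-C\mathcal E}$.

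All these matrices lie in the ball of radius $\rho(1+n^{-2})$ about $X_0$, whose volume is at most $e^2\operatorname{Leb}(\mathcal B)$. Integrating over $\mathcal A$ finishes the proof. ∎

### D.3 Making the Adjugate Vary Slowly

A large Jacobian still allows a few very small singular values. The next two lemmas remove their cause, namely points $z$ where the adjugate nearly vanishes.

**Lemma D.2.** There is $X_2\in\mathcal O$ with $\|X_2-X_1\|_F<\rho$ and $\log\operatorname{Jac}(X_2)\ge-C\mathcal E$ such that $a=a_{X_2}$ satisfies
$$\|a'(z)\|_F\le n^C\|a(z)\|_F\qquad(z\in\mathbb C).$$

*Proof.* Let $\mathcal K(Y,v)=\det(v,Yv,\dots,Y^{n-1}v)$. If $l_j$ are unit left eigenvectors of $X_1$, diagonalization and Hadamard's inequality give
$$|\mathcal K(X_1,v)|\ge|\Delta(\operatorname{spec}X_1)|\prod_j|l_jv| .$$
With positive probability, a Haar orthonormal basis $(v_i)$ has $|l_jv_i|\ge n^{-2}$ for all $i,j$. Fix such a basis, and put $x_i(Y)=n^{-3}\log|\mathcal K(Y,v_i)|$. Then $x_i(X_1)\ge-2$, and $x_i\le1$ within distance $\rho$ of $X_1$.

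Let $\chi(x)=2x+\sqrt{1+x^2}$, so that $\chi'\ge1$ and $\chi''=(1+x^2)^{-3/2}$. Let $X_2$ maximize
$$\Psi(Y)=\log\operatorname{Jac}(Y)+\sum_i\chi(x_i(Y))-n^2\rho^{-2}\|Y-X_1\|_F^2$$
over $Y\in\mathcal O$ with $\|Y-X_1\|_F\le\rho$.

We have $\Psi(X_2)\ge\Psi(X_1)\ge-C\mathcal E$, while $\log\operatorname{Jac}\le Cn\log n$ and $\chi(x_i)\le4$. Since $\mathcal E=o(n^2)$, it follows that $X_2$ is interior, that $\log\operatorname{Jac}(X_2)\ge-C\mathcal E$, and that every $x_i(X_2)\ge-n^2$.

Write $Y=X_2$. For a matrix $H$, consider the curve $Y_s=e^{sH}Ye^{-sH}$, $s\in\mathbb C$. Along it, $\log\operatorname{Jac}=\log\|\wedge^ndP\|$ is subharmonic. Also
$$\mathcal K(Y_s,v_i)=e^{s\operatorname{tr}H}\,\mathcal K(Y,e^{-sH}v_i).$$
Its logarithmic derivative at $s=0$ is $\operatorname{tr}H-w_i^\top Hv_i$, where $w_i=\nabla_v\log\mathcal K(Y,v_i)$.

The Laplacian of $\Psi(Y_s)$ at $0$ is nonpositive, and $\chi''(x_i)\ge cn^{-6}$. Hence
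$$|\operatorname{tr}(H(I-v_iw_i^\top))|\le n^C\|[H,Y]\|_F\quad\text{for all }H .$$
By duality there is $Q_i$ with $\|Q_i\|_F\le n^C$ and
$$[Y,Q_i]=I-v_iw_i^\top .$$
Let $G=(z-Y)^{-1}$. Taking the trace against $G$ gives $\operatorname{tr}G=w_i^\top Gv_i$. Since $a=p_YG$,
$$a'v_i=p_Y\big((\operatorname{tr}G)G-G^2\big)v_i=-p_Y\,G[Y,Q_i]Gv_i=(Q_ia-aQ_i)v_i .$$
Sum the squared norms over $i$, and extend to the eigenvalues by continuity. ∎

**Lemma D.3.** Uniformly for $|z|\le K+2$,
$$\|a(z)\|_F\ge e^{\Phi(z)-o(n)},\qquad s_{n-1}(z-X_2)\ge e^{-o(n)} .$$

*Proof.* Let $j=\lceil n^{1-\kappa/4}\rceil$. By (5) and the bound on $\operatorname{Jac}(X_2)$, all but $j$ singular values of $dP_{X_2}$ are at least $e^{-C\mathcal E/j}=e^{-o(n)}$. So there is a subspace $\mathcal S\subset\mathcal H$ of codimension $j$ with
$$|f(z)|\le e^{o(n)}\|f\|\,\|a(z)\|_F\qquad(f\in\mathcal S,\ z\in\mathbb C). \tag{10}$$
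Fix $|z_0|\le K+2$. Let the columns of $U_1$ and $V_1$ be the top $n-j-1$ left and right singular vectors of $z_0-X$, and put $f_0(z)=\det(U_1^*(z-X)V_1)$. By (6),
$$\|f_0\|\le e^{o(n)},\qquad|f_0(z_0)|\ge e^{\Phi(z_0)-o(n)} .$$
By a dimension count, $f_0h\in\mathcal S$ for some nonzero $h$ of degree at most $j$. Normalize it as $h=\prod_i(z-z_i)/(1+|z_i|)$. Then $\|f_0h\|\le e^{o(n)}$.

Consider the circle about $z_0$ of radius $n^{-C}$, with $C$ from Lemma D.2. On it, $\log|h|$ has mean at least $-O(j\log n)=-o(n)$. As $\log|f_0|$ is subharmonic, $|f_0h|\ge e^{\Phi(z_0)-o(n)}$ at some point of the circle.

By (10), $\|a\|_F$ obeys the same lower bound at that point. By Lemma D.2, it changes by a factor of at most $e$ on the way to $z_0$.

The second claim follows from $\|a\|=s_{n-1}\prod_{i\le n-2}s_i$ and (6). ∎

### D.4 Inverting the Derivative

**Lemma D.4.** Every $f\in\mathcal H$ equals $\operatorname{tr}(Ea)$ for some matrix $E$ with $\|E\|_F\le e^{o(n)}\|f\|$.

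*Proof.* Assume $\|f\|=1$, write $Y=X_2$, and work on the disc $|z|<K+2$. Put $F=fa^*/\|a\|_F^2$. Then $\operatorname{tr}(Fa)=f$, so $\operatorname{tr}(\bar\partial F\,a)=0$. By (4) and Lemmas D.2 and D.3, both $F$ and $\bar\partial F$ are bounded by $e^{o(n)}$.

We claim that, pointwise,
$$\bar\partial F=(z-Y)B_1+B_2(z-Y),\qquad\|B_1\|_F,\|B_2\|_F\le e^{o(n)} .$$
Let $(b_{ij})$ be the matrix of $\bar\partial F$ in the singular bases of $z-Y$. Each entry other than $b_{nn}$ is handled by dividing by a singular value that is at least $s_{n-1}$. The trace condition reads
$$b_{nn}=-s_n\sum_{i<n}b_{ii}/s_i,$$
which handles the last entry. Choose the solution of least norm, which is measurable in $z$.

Let $\Gamma_i$ be the Cauchy transform of $B_i$ over the disc, so that $\bar\partial\Gamma_i=B_i$. Then
$$H=F-(z-Y)\Gamma_1-\Gamma_2(z-Y)$$
is holomorphic and bounded by $e^{o(n)}$, and $\operatorname{tr}(Ha)=f-p_Y\operatorname{tr}(\Gamma_1+\Gamma_2)$. Set
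$$E=\frac1{2\pi i}\oint_{|z|=K+1}H(z)(z-Y)^{-1}dz .$$
At each eigenvalue $\lambda$ we have $Ya(\lambda)=\lambda a(\lambda)$, so $Ea(\lambda)=H(\lambda)a(\lambda)$. Thus $\operatorname{tr}(Ea)$ and $f$ agree at $n$ distinct points, and they are equal. ∎

*Proof of Theorem 5.1.* By Lemma D.4, $dP_{X_2}$ has a right inverse $R$ of norm $e^{o(n)}$. Since $P(X_2)=P(X_0)$, the residual $\eta=\|g-P(X_2)\|$ is at most $Ce^{-tn}$. By (5), the map
$$f\mapsto f+g-P(X_2+Rf)$$
is a contraction of the ball of radius $2\eta$ in $\mathcal H$. At its fixed point, $Y=X_2+Rf$ satisfies $P(Y)=g$ and $\|Y-X\|_F\le n^{-\beta}$. ∎

## E Proof That Near Misses Are Hits

Write $J=W^LM$, and condition on $M$ with $\|M^{-1}\|\le n^K$. Put $N=n^2$ and $m=n-k$. Then $J$ has density $\varrho(y)\propto\exp(-n\|yM^{-1}\|_F^2)$ on $\mathbb C^N$, and $\log\varrho$ is $n^C$-Lipschitz on $\{\|y\|\le5K\}$. For $i=1,2,3$, let
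$$\Omega_i=\{y:\ \|y\|<(i+1)K,\ \|y^{-1}\|<(i+1)n^K\}.$$
Let $\mathcal Y$ be the set of $y\in\Omega_1$ for which the implication in Theorem 5.2 fails when $J=y$. By Proposition 2.4(a) and Borel–Cantelli, it suffices to prove $\int_{\mathcal Y}\varrho\le n^{-n}$.

We use a threshold $\theta=n^{-\Gamma}$, with the constant $\Gamma\ge2$ chosen last. Constants $C$ do not depend on $\Gamma$.

### E.1 The Incidence Set

The set $\mathcal Z$ is cut out by $k$ equations. Each fiber of $X\mapsto p_X$ is a finite union of conjugacy classes, so it has dimension at most $n^2-n$. Hence $\mathcal Z$ has pure codimension $k$, and
$$\mathcal X=\{(y,\zeta):\ \|\zeta\|_\infty<1,\ y[\zeta]\in\mathcal Z\}$$
has pure dimension $N+m$. Let $\mathcal X_i$ be its part with $y\in\Omega_i$ and $\|\zeta\|_\infty\le1/2$. Let $\sigma=\varrho(y)\,\mathrm{vol}$ on $\mathcal X$. We claim that
$$\sigma(\mathcal X_3)\le n^{Cn}. \tag{11}$$
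There are $\binom{N+n}{k}$ projections in Fact A.1(iii). By Bézout's theorem, each has at most $(2n)^k$ isolated points per fiber. So the volume of $\mathcal X$ in a cube of side $n^{-C}$ is at most $n^{C'n}$ times the volume of the cube. Choose the cubes small enough that $\varrho$ varies by a factor of at most $2$ on each, and sum.

### E.2 Near Tangencies Are Rare

At a smooth point of $\mathcal X_3$, write $X=y[\zeta]$. Consider the matrices $B_0$ with $\operatorname{tr}(B_0E)=0$ for all $E\in T_X\mathcal Z$. In the additive model, let $\mathcal N_X$ be this space. In the Jacobian model, let it be the space of products $B_0X$. In both cases,
$$\dim\mathcal N_X=k,\qquad\mathcal N_{SXS^{-1}}=S\mathcal N_XS^{-1}.$$
Call the point *good* if $\|\operatorname{diag}B\|_2\ge\theta\|B\|_F$ for all $B\in\mathcal N_X$, and *bad* otherwise.

In the tangent equation indexed by $B$, the coefficient of $\dot\zeta_\alpha$ is $B_{\alpha\alpha}$ in the additive model and $B_{\alpha\alpha}/(1+\zeta_\alpha)$ in the Jacobian model. The coefficient of $\dot y$ has norm at most $n^C\|B\|_F$. So at a good point the tangent space of $\mathcal X$ is
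$$\{(\dot y,\Lambda\dot y+u):\ \dot y\in\mathbb C^N,\ u\in T_0\}, \tag{12}$$
where $\dim T_0=m$, the range of $\Lambda$ is orthogonal to $T_0$, and $\|\Lambda\|\le n^C/\theta$.

**Lemma E.1.** The bad points of $\mathcal X_2$ have $\sigma$-measure at most $n^{Cn}\theta^{\delta n}$.

*Proof.* Let $\operatorname{Leb}_X$ be Lebesgue measure on $\mathcal N_X$. For $i\ne j$, put
$$\mathcal B_{ij}=\{B:\ \|B\|_F\le2,\ |B_{ij}|\ge1/(4n),\ \|\operatorname{diag}B\|_2\le2\theta\}.$$
At a bad point, some $\mathcal B_{ij}$ contains a ball of radius $\theta$ in $\mathcal N_X$. Hence
$$\sum_{i\ne j}\operatorname{Leb}_X(\mathcal B_{ij})\ge n^{-n}\theta^{2k}. \tag{13}$$

Fix $i\ne j$, and let $S=(I+ue_i^\top)(I+e_jw^\top)$. The vectors $u,w$ vanish at positions $i,j$. Their other entries are independent and uniform in the disc of radius $\rho_0=n^{-C}$.

Conjugating $y[\zeta]$ by $S$, with $\zeta$ held fixed, is an automorphism of $\mathcal X$. On $\mathcal X_3$, it and its inverse are within $O(n\rho_0)$ of the identity in $C^1$. For a large enough exponent in $\rho_0$, they map $\mathcal X_2$ into $\mathcal X_3$, and they distort $\sigma$ and $\operatorname{Leb}_X$ by factors of at most $2$. Therefore
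$$\int_{\mathcal X_2}\operatorname{Leb}_X(\mathcal B_{ij})\,d\sigma\le4\int_{\mathcal X_3}\int_{\mathcal N_X}\mathbb P(SBS^{-1}\in\mathcal B_{ij})\,dB\,d\sigma. \tag{14}$$

The probability vanishes unless $\|B\|_F\le3$ and $|B_{ij}|\ge1/(8n)$. For $\alpha\ne i,j$, the entries
$$(SBS^{-1})_{\alpha\alpha}=B_{\alpha\alpha}-w_\alpha B_{\alpha j}+u_\alpha(B_{i\alpha}-w_\alpha B_{ij})$$
are independent. Given $w_\alpha$, such an entry has modulus at most $2\theta$ with probability at most
$$\Big(\frac{2\theta}{\rho_0|B_{i\alpha}-w_\alpha B_{ij}|}\Big)^{2-\delta/2}.$$
The mean of this over $w_\alpha$ is at most $n^C\theta^{2-\delta/2}$. Combining (11), (13) and (14), the bad points have measure at most
$$n^{Cn}\theta^{(2-\delta/2)(n-2)-2k}\le n^{Cn}\theta^{\delta n}.\qquad∎$$

### E.3 The Volume of the Solution Set Varies Slowly

Let $dV$ be the volume form in $y$, and let $\omega=\frac i2\sum_\alpha d\zeta_\alpha\wedge d\bar\zeta_\alpha$. The form $dV\wedge\omega^m/m!$ defines a measure $\Theta$ on $\mathcal X$ with $0\le\Theta\le\mathrm{vol}$.

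Choose a smooth function $\chi_0(\zeta)\in[0,1]$ that equals $1$ on $\|\zeta\|_\infty\le2\epsilon$, is supported in $\|\zeta\|_\infty\le3\epsilon$, and has gradient at most $C$. Put $\chi=\chi_0^{n^2}$. Separating the cases $\chi_0\ge1/2$ and $\chi_0<1/2$ gives
$$\|\nabla\chi\|\le Cn^2(\chi+2^{-n^2}).$$
Let $\mathsf M$ be the pushforward to $y$-space of $\chi\Theta$. Let $\mathsf B$ be that of $(1_{\rm bad}+2^{-n^2})\,\mathrm{vol}|_{\mathcal X_2}$. By (11) and Lemma E.1, for large $n$,
$$\int\varrho\,d\mathsf B\le n^{Cn}\theta^{\delta n}. \tag{15}$$

**Lemma E.2.** For every real unit direction $e$ in $\mathbb C^N$, as distributions on $\Omega_2$,
$$|\partial_e\mathsf M|\le n^C\theta^{-1}\mathsf M+n^{Cn}\mathsf B .$$

*Proof.* For a test function $f(y)$, Fact A.1(ii) gives
$$\int\partial_ef\,d\mathsf M=-\int_{\mathcal X}f\;d\chi\wedge\iota_edV\wedge\omega^m/m! .$$
At a good point, use the coordinates $(\dot y,u)$ of (12). By orthogonality, $\omega$ is the sum of a $2$-form in $\dot y$ and the standard form in $u$. The first is annihilated by wedging with $\iota_edV$, which has degree $2N-1$. So the integrand equals $f\,d\chi(\Lambda e)\,\Theta$.

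At any smooth point, the form is a sum of $\binom nm$ decomposable forms of norm at most $\|\nabla\chi\|$, so it is bounded by $n^{Cn}\,\mathrm{vol}$. Use the first description at good points and this bound at bad points. ∎

### E.4 Conclusion of the Proof

Take $h=\theta n^{-C}$, with the exponent so large that:

- $h\|\Lambda\|\le\epsilon/n$ at good points, and $h\le\epsilon$;
- $h$ times the coefficient of $\mathsf M$ in Lemma E.2 is at most $1$;
- the $2h$-neighborhood of $\Omega_1$ lies in $\Omega_2$, and $\varrho$ varies there by a factor of at most $2$ over distance $2h$.

Choose $\beta$ with $2n^{-\beta}\le h/n^2$. For a measure $\mathsf A$ on $y$-space, let $\overline{\mathsf A}(y)$ be its mass in the open ball of radius $h(1+n^{-2})$ about $y$, divided by the volume of that ball.

**Lower bound.** Let $y\in\mathcal Y$. The near miss provides $(y_0,\zeta_0)\in\mathcal X$ with $\|y_0-y\|_F\le h/n^2$ and $\|\zeta_0\|_\infty\le\epsilon$. Consider the ellipsoid
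$$h^{-2}\|y'-y_0\|_F^2+\epsilon^{-2}\|\zeta-\zeta_0\|_2^2<1,$$
on which $\chi=1$. Rescale it to the unit ball.

The rescaled volume of $\mathcal X$ is everywhere at most $h^{-2N}\epsilon^{-2m}\,\mathrm{vol}$. At good points, since $\Lambda$ has rank at most $n$, it equals
$$h^{-2N}\epsilon^{-2m}\det(I+h^2\epsilon^{-2}\Lambda^*\Lambda)\,\Theta\le2h^{-2N}\epsilon^{-2m}\,\Theta .$$
By Fact A.1(i), the total rescaled volume is at least $\pi^{N+m}/(N+m)!$. Therefore
$$2\overline{\mathsf M}(y)+\overline{\mathsf B}(y)\ge e^{-2}\,\frac{(\pi\epsilon^2)^mN!}{(N+m)!}\ge n^{-3n}\qquad(y\in\mathcal Y). \tag{16}$$

**Upper bound.** For $y\in\mathcal Y$, there is no solution in the compact polydisc $\|\zeta\|_\infty\le3\epsilon$. So $\mathsf M$ vanishes near $y$.

Fix a compact set $\mathcal Y'\subset\mathcal Y$. Mollify $\mathsf M$ and $\mathsf B$ at a scale $\eta$ so small that $\mathsf M_\eta=0$ on $\mathcal Y'$. Lemma E.2 and Gronwall's inequality give, for $y\in\mathcal Y'$ and $\|v\|_F\le h(1+n^{-2})$,
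$$\mathsf M_\eta(y+v)\le n^{Cn}\int_0^1\mathsf B_\eta(y+sv)\,ds .$$
Multiply by $\varrho(y)$, integrate over $\mathcal Y'$, and average over $v$. Let $\eta\to0$ and exhaust $\mathcal Y$. This yields
$$\int_{\mathcal Y}\varrho\,\overline{\mathsf M}\le n^{Cn}\int\varrho\,d\mathsf B .$$
By Fubini, the same bound holds for $\overline{\mathsf B}$.

Together with (15) and (16), this gives $\int_{\mathcal Y}\varrho\le n^{Cn}\theta^{\delta n}$. Taking $\Gamma\ge(C+1)/\delta$ makes this at most $n^{-n}$, which proves Theorem 5.2. ∎
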